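# Towards Understanding How Many Features Data Augmentation Can Teach: A Square Law for Shallow CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation can make a network learn features that ordinary training ignores. Existing proofs treat particular augmentations on particular distributions and leave open how far this effect can go. We determine its limit, up to logarithmic factors, in the multi-view model. Each class has $L$ orthogonal features, each patch carries at most one of them, and a shallow CNN is trained from small Gaussian initialization with a small step size. The activation is a smoothed ReLU with unit feature amplitudes, or a power ReLU with arbitrary bounded amplitudes.

For every data distribution and every augmentation in this model, the number of features that a class learns is at most the square of its normalized accumulated training error, up to logarithmic factors. Mixed labels are allowed. So are model-dependent policies, at a cost logarithmic in their number of options. Two barriers follow. An augmentation that preserves labels with margin $\gamma$ teaches a typical class $\tilde O(\gamma^{-2})$ features, however large $L$ is. No augmentation teaches a constant fraction of the features in less than $\tilde\Omega(\sqrt L)$ time units, where one unit is the time scale for learning a first feature.

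On noise-free symmetric data, versions of CutMix that use the majority label attain both bounds. On the same data, feature removal alone gives $\tilde\Theta(\gamma^{-1})$ features and needs time $\tilde\Theta(L)$, and uniform mixing alone teaches a class only logarithmically many of its features in polynomial time.

## 1 Introduction

An object can often be recognized from any one of many parts. A trained network tends to use only a few, and it fails when those are hidden. Allen-Zhu & Li (2023) explained this through a lottery: the feature that is slightly ahead at initialization grows first, fits the data, and removes the gradient from the others.

Random cropping, CutOut (DeVries & Taylor, 2017), Mixup (Zhang et al., 2018) and CutMix (Yun et al., 2019) interfere with this lottery. Li, Pan, Toh & Zhou (2025) organize them by two effects, partial feature removal ($\mathcal A_1$) and feature mixing ($\mathcal A_2$), together with their combination ($\mathcal A_3$). For two features per class, they conclude that removal makes the network learn both features, that mixing makes the learned features larger, and that the combination does both. Their aim is a theory that compares augmentations and guides their design.

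Two features are too few for such a comparison, since removal alone already gives perfect accuracy on clean data. With many features, the basic questions are quantitative. How many features can an augmentation teach? What does it have to give up? Is some augmentation best? Answering them requires a bound that holds for all augmentations at once, and hence for training distributions with no symmetry or independence.

We prove such a bound for the CNN architecture of Li et al., in the setting of Section 3: orthogonal features in separate patches, noise orthogonal to the features and confined to other patches, and small initialization and step size. Let $\tau$ be the training time, in units of the time scale for learning a first feature. Let $\gamma$ be the margin by which augmented images still favor their label. Our contributions are as follows.

- **A square law for every augmentation.** Up to logarithmic factors, a class learns at most $(1+R)^2$ features, where $R$ is the area under its training error curve. Consequently a typical class learns $\tilde O(1+\min\{\tau,1/\gamma\}^2)$ features (Theorem 4.1).
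- **Limits of each effect alone.** If no image contains features of another class, the exponent drops from two to one (Theorem 4.2). If all features of a class are always scaled equally, the class learns logarithmically many of them (Theorem 4.3).
- **An optimal combination.** On noise-free symmetric data, CutMix with the majority label attains the exponent two in $1/\gamma$. With nearly equal areas and few donor classes, it also attains it in $\tau$ (Theorem 4.4).

The table summarizes the results on this symmetric data. Counts are capped at order $L$. The limits hold at every iteration, and the matching constructions hold at a typical iteration.

| Augmentation | Features per class at margin $\gamma$ | Time to recognize single-feature images |
|---|---|---|
| Uniform mixing alone | $\tilde O(1)$ of its own | superpolynomial |
| Best removal alone | $\tilde\Theta(\gamma^{-1})$ | $\tilde\Theta(L)$ |
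| Removal and mixing | $\tilde\Theta(\gamma^{-2})$ | $\tilde\Theta(\sqrt L)$ |
| Any augmentation | $\tilde O(\gamma^{-2})$ | $\tilde\Omega(\sqrt L)$ |

## 2 Related Work

**Data Augmentation.** Shen et al. (2022) view augmentation as a way to rebalance features. Chidambaram et al. (2023) show that Midpoint Mixup learns two features whose strengths are negatively correlated. Zou et al. (2023) show that Mixup lets common features boost rare ones. Oh & Yun (2024) separate vanilla training, CutOut and CutMix by the rarity of the features they learn. Recent work also treats augmentation by group actions (Tahmasebi et al., 2026; Waber et al., 2026). Each of these works studies a specified family of augmentations. We know of no earlier bound on the number of learned features that covers all of them. Our result is consistent with the use of training loss to measure the diversity of an augmentation (Gontijo-Lopes et al., 2021), and with the finding that label-destroying augmentations can help contrastive learning (Tamkin et al., 2023).

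**Feature Learning Analysis.** The lottery theorem of Allen-Zhu & Li (2023) concerns a symmetric distribution with two features per class. Theorem 4.1 is a distribution-free counterpart. Its proof uses several known ideas.

A coordinate becomes active when its accumulated gradient reaches a threshold set by initialization. This is familiar from diagonal networks and saddle-to-saddle dynamics (Woodworth et al., 2020; Berthier, 2023; Pesme & Flammarion, 2023; Kunin et al., 2025; Zhao et al., 2026). Our bound on accumulated error is a perceptron argument (Novikoff, 1962). Our compression step is iterative scaling (Darroch & Ratcliff, 1972), used as in Trevisan et al. (2009) and Hardt & Rothblum (2010). Our counting step is in the spirit of the isolation lemma (Mulmuley et al., 1987) and of Clarkson & Shor (1989).

The rate $\gamma^{-2}$ also appears in boosting, where it shows that a small accurate vote exists (Freund, 1995). We prove that gradient descent does not learn substantially more features than such a vote uses.

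## 3 Problem Setup

The integers $q\ge3$ and $C_p\ge1$ are fixed, and $C$ denotes constants that depend only on them. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log Q$ and $\log(nT)$, with $Q,n,T$ defined below.

### 3.1 Data Distribution

There are $k\ge2$ classes. Class $i$ has $L$ features, or *views*, $\mathcal V_i=\{v_{i,1},\dots,v_{i,L}\}$. The set $\mathcal V=\bigcup_i\mathcal V_i$ consists of $kL$ orthonormal vectors in $\mathbb R^d$.

**Definition 3.1 (Samples).** An image is a tuple $X=(x_1,\dots,x_P)$ of patches. Each patch is either

- a *feature patch* $z_pv$ with $v\in\mathcal V$ and amplitude $z_p\in(0,1]$, or
- a *background patch*, which is any vector of norm at most one orthogonal to $\mathcal V$.

Each $v$ occupies a set $\mathcal P_v(X)$ of at most $C_p$ patches. Its *strength* is
$$Z_v(X)=\frac1{C_p}\sum_{p\in\mathcal P_v(X)}z_p^q\in[0,1].$$
A label $y$ is a probability vector on $[k]$. A *hard* label is a point mass, which we identify with its class.

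Our general bound assumes nothing about how samples are distributed. Features may be rare, correlated, or present in images of other classes. Background patches may be memorized.

For the matching constructions we use the *symmetric data*. Here $C_p=1$ and $P=L$, the label $y$ is uniform on $[k]$, and $X$ lists the views in $\mathcal V_y$ in uniformly random order.

### 3.2 Supervised Learning with Data Augmentation

**Neural Network.** As in Li et al. (2025), the class scores and predicted probabilities are
$$F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\sigma(\langle w_{i,r},x_p\rangle),\qquad \hat y_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.$$

**Assumption 3.2 (Activation).** Let $\varrho\in(0,1]$ and $\sigma(0)=0$. One of the following holds.

- **(S)** $\sigma'(h)=\min\{[h]_+/\varrho,1\}^{q-1}$, and all amplitudes equal $1$.
- **(P)** $\sigma'(h)=([h]_+/\varrho)^{q-1}$, and amplitudes are arbitrary.

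Case (S) is the smoothed ReLU of Li et al. It covers augmentations that delete, move or exchange patches, such as cropping, CutOut, CutMix and SaliencyMix. Case (P) is the power ReLU of Cao et al. (2022). It also covers the attenuation of features by which Li et al. model color jittering and Mixup.

**Supervised Learning.** The kernels are initialized independently from $\mathcal N(0,\sigma_0^2I)$. Supervised learning (SL) runs for $T\ge3$ iterations:
$$W^{(t+1)}=W^{(t)}-\eta\,\mathbb E_{(X,y)\sim\pi_t}\nabla_W\Big[-\sum_iy_i\log\hat y_i(X)\Big]_{W=W^{(t)}}.$$

**Data Augmentation.** The distribution $\pi_t$ describes the augmented batch at iteration $t$. It may depend on the whole history, including the weights, subject to one condition.

**Assumption 3.3 (Selectivity).** There are a number $n\ge1$ and a distribution $\mu$ on samples, independent of $W^{(0)}$, such that $\pi_t\le n\mu$ for all $t<T$.

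Only $\log n$ enters our bounds. Three cases are typical.

- Gradient descent on a fixed augmented loss has $n=1$.
- SGD with any batch size and any augmentation schedule that ignores the model has $n=T$. Take $\mu$ to be the average of the $T$ batches.
- A policy that inspects the model and chooses among $N$ candidates fixed in advance has $n=N$. For saliency-guided rectangles, $N$ is polynomial in $P$ and the dataset size.

**Assumption 3.4 (Parameters).** Let $Q\ge\max\{k,L,m,P,1/\varrho,\log T\}$ be sufficiently large in terms of $q$ and $C_p$. Put $U=\varrho^{q-1}/((q-2)\sigma_0^{q-2})$. We assume
$$m\ge30\log Q,\qquad \sigma_0\le d^{-1/2},\qquad U\ge Q^{10},\qquad 0<\eta\le U^{-2q}.$$

When $d$ is polynomial in $Q$, this allows inverse polynomial $\sigma_0$ and $\eta$, and training for up to $e^Q$ iterations.

## 4 Main Results

Assumptions 3.2–3.4 hold throughout. Section 4.1 treats arbitrary augmentations, and Sections 4.2–4.4 treat removal, mixing and their combination.

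Class $i$ has *learned* a feature if one of its kernels has left the initialization scale in that direction:
$$S_i^{(t)}=\Big\{v\in\mathcal V:\max_r\langle w_{i,r}^{(t)},v\rangle\ge\sigma_0\log^2Q\Big\},\qquad s_i^{(t)}=|S_i^{(t)}|.$$

A *single-view* test image has $v_{y,l}$ in one patch and zeros elsewhere, with $(y,l)$ uniform on $[k]\times[L]$. We measure generalization by
$$\mathrm{Acc}^{(t)}=\Pr\Big[F^{(t)}_y(X)\ge\max_{j\ne y}F^{(t)}_j(X)+\sigma_0^2\Big].$$
The small required lead $\sigma_0^2$ excludes decisions made by weights of initialization size. If the other patches are filled with clutter independent of $(y,l)$, our upper bounds on accuracy increase by at most $1/k$ (Claim A.2).

### 4.1 A Square Law for Every Augmentation

**Assumptions.** We make no further assumptions, but we need some definitions. Let
$$T_0=\frac{kU}{C_p\eta},\qquad \tau=\frac t{T_0}.$$
Apart from the factor $\varrho^{q-1}$ and constants, $T_0$ is $k/(\eta\sigma_0^{q-2})$, the time scale on which features first emerge in Li et al. The *accumulated error* of class $i$ is
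$$R_i^{(t)}=\frac k{T_0}\sum_{u<t}\mathbb E_{\pi_u}\big|y_i-\hat y_i^{(u)}(X)\big|.$$

Fix $\gamma\in(0,1]$ and vectors $\theta_1,\dots,\theta_k\in\mathbb R_{\ge0}^{\mathcal V}$ with $\|\theta_i\|_1\le1$. A sample *has margin $\gamma$* if its label is hard and
$$\langle\theta_y-\theta_j,Z(X)\rangle\ge\gamma\quad\text{for all }j\ne y.$$
For example, take $\theta_i$ uniform on $\mathcal V_i$. The condition then says that the average strength of the correct class exceeds that of every other class by $\gamma$. Thus $\gamma$ plays the role of the gap $0.6-C_2-C_3$ between semantic and noisy features in Li et al.

Let $\nu$ be the average, over $u<t$, of the probability under $\pi_u$ that a sample lacks margin $\gamma$. The *effective training time* is
$$\rho^{(t)}=\min\Big\{\tau,\ \frac{1+\nu\tau}{\gamma}\Big\}.$$
Always $\rho^{(t)}\le\tau$. If all samples have margin $\gamma$, then $\rho^{(t)}\le1/\gamma$ at all times.

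**Results.** Put $\Lambda=C\log^{q+1}Q\cdot\log(nT)$ for a sufficiently large $C$.

**Theorem 4.1.** With probability at least $1-1/Q$, the following holds for every choice of $\gamma,\theta$ and every $t\le T$ with $\rho^{(t)}\le Q$.

**(a) Square Law:** For every class $i$,
$$s_i^{(t)}\le\Lambda\big(1+R_i^{(t)}\big)^2.$$

**(b) Limited Feature Learning:** We have $\frac1k\sum_iR_i^{(t)}\le4\rho^{(t)}$. Hence, for every $\alpha\in(0,1)$, all but $\alpha k$ classes satisfy
$$s_i^{(t)}\le\Lambda\big(1+4\rho^{(t)}/\alpha\big)^2.$$

**(c) Limited Generalization:**
$$\mathrm{Acc}^{(t)}\le\big(1+4\rho^{(t)}\big)\sqrt{\Lambda/L}.$$

The proof is in Appendix C. Part (a) says that an augmentation can teach many features only by keeping the training error high. The width, the number of features and the selectivity enter only through logarithms.

Part (c) gives two necessary conditions for constant single-view accuracy when $L\gg\Lambda$. The training time must be $\tilde\Omega(\sqrt L)$. If all samples have margin $\gamma$, then $\gamma$ must be $\tilde O(1/\sqrt L)$. In particular, when $L$ is a power of $Q$ and $n,T$ are polynomial in $Q$, every augmentation with constant margin has vanishing single-view accuracy. The full recovery seen with two views therefore does not extend to many views.

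The reason is as follows. Each pair of a kernel and a feature draws a random threshold at initialization. The accumulated gradient of the feature can barely exceed this threshold, because the weights stay bounded. The feature is learned only when the two nearly agree. So the vector of accumulated gradients lies below a cloud of independent random points, and the learned features are the points it touches. A fixed vector touches $s$ points from below with probability at most $2^{-s}$. The actual vector depends on the initialization in a complicated way, but it has an approximate description of $\tilde O((1+R_i)^2)$ bits. A union bound over descriptions finishes the proof.

### 4.2 Linear Feature Growth with $\mathcal A_1$

**Assumptions.** Call a sample *pure* if its label is hard and it contains only views of its own class. Removing or attenuating features preserves purity.

For an integer $\gamma L\ge1$, let $\mathcal A_1^\gamma$ keep a fixed region of $\gamma L$ patches and set the rest to zero. On the symmetric data it has margin $\gamma$.

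**Results.**

**Theorem 4.2.** Each of the following holds with probability at least $1-1/Q$.

**(a) Upper Bound:** If all training samples are pure, then for every $t\le T$ with $\rho^{(t)}\le Q$,
$$L\cdot\mathrm{Acc}^{(t)}\le\frac1k\sum_is_i^{(t)}\le\Lambda\big(1+4\rho^{(t)}\big).$$

**(b) Attainment:** Run gradient descent on the expected loss of the symmetric data under $\mathcal A_1^\gamma$, and let $1\le t\le T$. If $\gamma\le1/4$, then for at least half of the iterations $u<t$, every class has
$$s_i^{(u)}\ge\min\Big\{\frac L4,\ \frac1{2\gamma}\log\frac{\gamma\tau}{12k}\Big\}.$$
If $\gamma=1/L$, then $\frac1t\sum_{u<t}\mathrm{Acc}^{(u)}\ge1-6L/\tau$.

The proof is in Appendix D. Removal can teach nearly all views, but it needs time $\tilde\Theta(L)$ to do so.

### 4.3 Logarithmically Many Features with $\mathcal A_2$

**Assumptions.** Call a sample *view-uniform* if $Z_v(X)$ is constant on each $\mathcal V_i$. Labels are arbitrary. The symmetric data are view-uniform. They remain so under label smoothing, and under Mixup in case (P) if the two images are placed in disjoint patches.

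**Results.**

**Theorem 4.3.** If all training samples are view-uniform, then with probability at least $1-1/Q$, for every $t\le T$ with $\rho^{(t)}\le Q$ and every class $i$,
$$|S_i^{(t)}\cap\mathcal V_i|\le C\log Q,\qquad \mathrm{Acc}^{(t)}\le\frac{C\log Q}L.$$

The proof is in Appendix E. A large accumulated error is thus not sufficient. The training samples must also distinguish the views of a class from each other.

### 4.4 Optimal Feature Learning via $\mathcal A_3$

**Assumptions.** Let $\gamma\in(0,1/4]$ be such that $L_\pm=(1\pm\gamma)L/2$ are integers. Fix a $\Delta$-regular simple graph on the classes, with $\Delta\ge1$.

Given an image of class $i$, the augmentation $\mathcal A_3^\gamma$ draws a uniform neighbor $j$ of $i$ and an independent image of class $j$. It keeps a fixed region of $L_+$ patches, takes the other $L_-$ patches from the second image, and assigns the hard label $i$.

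This is CutMix with the majority label. The complete graph allows every donor class. A cycle, or a single edge when $k=2$, has $\Delta\le2$. On the symmetric data, $\mathcal A_3^\gamma$ has margin $\gamma$.

**Results.**

**Theorem 4.4.** Run gradient descent on the expected loss of the symmetric data under $\mathcal A_3^\gamma$. With probability at least $1-1/Q$, the following holds for every $1\le t\le T$.

**(a) Quadratic Feature Learning:** For at least half of the iterations $u<t$, at least half of the classes have
$$s_i^{(u)}\ge\min\Big\{\frac L{16},\ \frac1{14\gamma^2}\log\frac{\gamma\tau}{24k^2}\Big\}.$$

**(b) Optimal Generalization:**
$$\frac1t\sum_{u<t}\mathrm{Acc}^{(u)}\ge1-C\Delta\Big(\gamma^2L+\frac1{\gamma\tau}\Big).$$
This remains true if the required lead $\sigma_0^2$ is raised to $1/(2L)$.

The proof is in Appendix F. Part (a) shows that Theorem 4.1 needs both the exponent two and a logarithm of the training time. The factor $\log n$ is needed as well (Remark D.1).

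In part (b), fix a small $\alpha>0$ and take $\Delta\le2$, $\gamma\asymp\alpha/\sqrt L$ and $\tau\ge\sqrt L/\alpha^3$. The average accuracy is then $1-O(\alpha^2)$. By Theorem 4.1(c), no augmentation achieves this with a time smaller, or a margin larger, by more than a factor $O_\alpha(\sqrt\Lambda)$.

Removal and mixing cooperate in a simple way. With removal alone, the network needs just one learned view to survive. With mixing, the surviving views must outvote those of another class. A vote among $s$ learned views has a lead of order $\gamma s$ and fluctuations of order $\sqrt s$, so the error stays high until $s$ reaches $\gamma^{-2}$.

**Discussion.** Our results differ from earlier feature learning analyses in two respects. (a) The upper bound covers every augmentation in the model, which makes an optimality statement possible. (b) The benefit of combining removal and mixing appears as a polynomial gain in the number of features and in training time, where Li et al. compare the sizes of the learned weights.

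Theorem 4.3 does not conflict with the positive results on Mixup. Those rely on unequal view strengths (Chidambaram et al., 2023) or on two features sharing a patch (Zou et al., 2023).

## 5 Conclusion

In the orthogonal multi-view model with small initialization, the number of learned features is at most quadratic in the accumulated training error, up to logarithmic factors. This limits every augmentation through its margin and its training time. On symmetric data, neither removal nor uniform mixing reaches the limit, and their combination does.

**Limitations and Future Work.** (a) We allow far more distributions than Li et al., but we exclude noise inside feature patches and require a smaller initialization. The smoothed ReLU with varying amplitudes is not covered, and neither is Mixup when two features fall in the same patch. (b) Training time is measured through $\eta t$ for plain gradient steps. Adaptive optimizers and weight decay may behave differently. (c) The attainment results concern the symmetric data. We do not show that standard CutMix, with random areas and soft labels, attains the bound. (d) The constants and logarithmic factors are not optimized, and we report no experiments.

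---

## A Gradient Calculations and Function Approximation

If $\mu$ is random, we condition on it throughout. Write
$$a_{i,r,v}^{(t)}=\langle w_{i,r}^{(t)},v\rangle,\qquad g_{i,r,v}=a_{i,r,v}^{(0)}/\sigma_0,\qquad \Phi_{i,v}^{(t)}=\sum_r\sigma\big(a_{i,r,v}^{(t)}\big).$$
The variables $g_{i,r,v}$ are independent standard Gaussians. Put
$$H=4\sqrt{\log Q},\qquad \varepsilon=\frac1{100H^2},\qquad b_0=H^{-(q-2)}.$$
Since $(\sigma_0/\varrho)^{q-2}\le1/U\le Q^{-10}$, for large $Q$ we have $\sigma_0H\le\sigma_0\log^2Q\le\varrho$. Also $\sigma_0^2\le1/d\le1/(2L)$.

**Initialization.** Let $\mathcal E$ be the event that
$$\|W^{(0)}\|^2\le Q^5\qquad\text{and}\qquad1\le\max_rg_{i,r,v}\le H\ \text{ for all }i,v,$$
where $\|W\|$ is the Euclidean norm of all weights. We have $\mathbb E\|W^{(0)}\|^2\le km\le Q^2$. A standard Gaussian satisfies $\Pr[g>H]\le Q^{-8}$ and $\Pr[g<1]\le e^{-1/6}$. Therefore
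$$\Pr[\mathcal E^c]\le Q^{-3}+Q^4Q^{-8}+Q^3e^{-m/6}\le2Q^{-2}.$$

**Gradient Calculation.** Define the *accumulated gradient* $G_i^{(t)}\in\mathbb R^{\mathcal V}$ by
$$G_{i,v}^{(t)}=\frac{C_p\eta}U\sum_{u<t}\mathbb E_{\pi_u}\big[(y_i-\hat y_i^{(u)})Z_v(X)\big].$$
Note that $C_p\eta/U=k/T_0$.

**Fact A.1.** For all $i,r,v$,
$$a_{i,r,v}^{(t+1)}=a_{i,r,v}^{(t)}+\sigma'\big(a_{i,r,v}^{(t)}\big)\,U\big(G_{i,v}^{(t+1)}-G_{i,v}^{(t)}\big).$$

*Proof.* The negative gradient of the loss with respect to $w_{i,r}$ is $(y_i-\hat y_i)\sum_p\sigma'(\langle w_{i,r},x_p\rangle)x_p$. Only patches in $\mathcal P_v(X)$ have a component along $v$. In both cases of Assumption 3.2, they satisfy $\sigma'(az_p)z_p=\sigma'(a)z_p^q$. ∎

**Function Approximation.**

**Claim A.2 (unlearned features).** In any image, the feature patches whose features lie outside $S_i^{(t)}$ contribute less than $\sigma_0^2$ to $F_i^{(t)}$ in total. Consequently,
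$$\mathrm{Acc}^{(t)}\le\frac1{kL}\sum_i|S_i^{(t)}\cap\mathcal V_i|.\tag{1}$$
With independent clutter in the test image, (1) holds after adding $1/k$ to the right side.

*Proof.* There are at most $Q$ such patches, and each contributes at most
$$m\,\sigma(\sigma_0\log^2Q)\le m\sigma_0^2\log^{2q}Q/U<\sigma_0^2/Q.$$
All scores are nonnegative, so (1) follows.

With clutter, success on an unlearned view requires $y$ to be the unique top class for the clutter alone. Since $y$ is uniform and independent of the clutter, this has probability at most $1/k$. ∎

## B Induction Hypothesis

Let $R^{(t)}=\sum_iR_i^{(t)}$. Call $t\le T$ *admissible* if $R^{(t)}\le Q^4$. Every iteration before an admissible one is admissible. Throughout this section we assume $\mathcal E$. Our only induction hypothesis is the following bound on the weights.

**Lemma B.1 (bounded weights).** If $t$ is admissible, then $\|W^{(t)}\|\le U/Q$.

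*Proof.* The bound holds at $t=0$. Suppose it holds at all $u<t$. For $0<h\le U/Q$,
$$\sigma'(h)\le U^{q-1},\qquad \sigma'(h)/h\le U^{q-1}.\tag{2}$$

Fix $u<t$ and a sample, and let $c_i=[\hat y_i-y_i]_+\le\hat y_i$. The coordinates of $y-\hat y$ sum to zero, and $c\log(1/c)\le Qc+e^{-Q}$ for $c\ge0$. Hence
$$\sum_i(y_i-\hat y_i)F_i=\sum_i(\hat y_i-y_i)\log\frac1{\hat y_i}\le\sum_ic_i\log\frac1{c_i}\le Q\|y-\hat y\|_1+ke^{-Q}.$$

In case (P) we have $h\sigma'(h)=q\sigma(h)$. In case (S) we have $0\le h\sigma'(h)-\sigma(h)\le1$. In either case the loss $\ell$ of the sample satisfies
$$\langle W,-\nabla\ell\rangle\le(qQ+mP)\|y-\hat y\|_1+qke^{-Q}.$$
By (2), we also have $\|\nabla\ell\|\le\sqrt mPU^{q-1}\|y-\hat y\|_1$.

Let $E_u=\mathbb E_{\pi_u}\|y-\hat y\|_1\le2$. Since $2\eta mP^2U^{2q-2}\le1$,
$$\|W^{(u+1)}\|^2-\|W^{(u)}\|^2\le(2qQ+2mP+1)\eta E_u+2q\eta ke^{-Q}\le3Q^2\eta E_u+2qQe^{-Q}.$$
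Now $\sum_{u<t}\eta E_u\le UR^{(t)}\le UQ^4$ and $t\le e^Q$. Therefore
$$\|W^{(t)}\|^2\le Q^5+3Q^6U+2qQ\le Q^8U\le U^2/Q^2.\qquad∎$$

**Lemma B.2 (random thresholds).** Let $t$ be admissible. If $g_{i,r,v}\le0$, then $a_{i,r,v}^{(t)}\le0$. If $g_{i,r,v}>0$, put $b=g_{i,r,v}^{-(q-2)}\ge b_0$. Then:

1. $G_{i,v}^{(t)}\le(1+\varepsilon)b$.
2. If $a_{i,r,v}^{(t)}\ge\sigma_0\log^2Q$, then $G_{i,v}^{(t)}\ge(1-\varepsilon)b$.

In particular, $G_{i,v}^{(t)}\le2$ for all $v$, and $G_{i,v}^{(t)}>0$ for all $v\in S_i^{(t)}$.

*Proof.* Drop the indices. By Fact A.1, a nonpositive coordinate never moves. Suppose $g>0$.

Define an increasing function $\psi$ on $(0,\infty)$ by $\psi'=1/\sigma'$ and $\psi(\varrho)=-\varrho/(q-2)$. Then
$$\psi(a)=-U(\sigma_0/a)^{q-2}$$
for $a\le\varrho$, and for all $a$ in case (P). In case (S), $\psi$ has slope one above $\varrho$. In both cases $\psi(a)\le a$.

A step before time $t$ has the form $a'=a+\sigma'(a)\delta$, where $\delta$ is $U$ times the increment of $G$. We have $|\delta|\le C_p\eta$. By (2) and Lemma B.1, $|a'-a|\le\kappa a$ with $\kappa=C_pU^{-q-1}$. In particular, $a$ stays positive.

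By the mean value theorem, $\psi(a')-\psi(a)=\delta\,\sigma'(a)/\sigma'(\xi)$ for some $\xi$ between $a$ and $a'$. The ratio $\sigma'(\xi)/\sigma'(a)$ lies in $[(1-\kappa)^{q-1},(1+\kappa)^{q-1}]$. So
$$|\psi(a')-\psi(a)-\delta|\le2q\kappa|\delta|.$$

The values $|\delta|$ sum to at most $UR^{(t)}\le UQ^4$, and $\psi(a^{(0)})=-Ub$. Summing over the steps gives
$$\Big|G^{(t)}-b-\frac{\psi(a^{(t)})}U\Big|\le2q\kappa Q^4\le\frac1Q.$$
Lemma B.1 now gives $G^{(t)}\le b+2/Q$. If $a^{(t)}\ge\sigma_0\log^2Q$, we also get
$$G^{(t)}\ge b-(\log Q)^{-2(q-2)}-1/Q.$$

We have $\varepsilon b_0=4^{-q}(\log Q)^{-q/2}/100$, and $2(q-2)>q/2$ because $q\ge3$. So both error terms are at most $\varepsilon b_0\le\varepsilon b$ for large $Q$. This proves statements 1 and 2. The bound $G^{(t)}\le2$ follows by choosing $r$ with $g_{i,r,v}\ge1$. ∎

**Lemma B.3 (accumulated error).** If $t\le T$ and $\rho^{(t)}\le Q$, then $t$ is admissible and $R^{(t)}\le4k\rho^{(t)}$.

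*Proof.* Always $R^{(t)}\le2k\tau$. A sample with margin $\gamma$ and class $i$ satisfies
$$\sum_j(y_j-\hat y_j)\langle\theta_j,Z\rangle=\sum_{j\ne i}\hat y_j\langle\theta_i-\theta_j,Z\rangle\ge\frac\gamma2\|y-\hat y\|_1.$$
For any other sample, the left side is at least $-1\ge\frac\gamma2\|y-\hat y\|_1-2$.

Suppose $t$ is admissible. Summing over iterations and using Lemma B.2,
$$\frac\gamma2R^{(t)}-2k\nu\tau\le\sum_j\langle\theta_j,G_j^{(t)}\rangle\le2k.$$
So $R^{(t)}\le4k\rho^{(t)}$ at every admissible $t$.

Both $\tau$ and $\nu\tau$ are nondecreasing in $t$, and hence so is $\rho^{(t)}$. If $\rho^{(t)}\le Q$ and $u<t$ is admissible, then $R^{(u+1)}\le4Q^2+1\le Q^4$. Admissibility of $t$ follows by induction. ∎

## C Proof for SL with an Arbitrary Augmentation

### C.1 Key Claims

Let $\mathcal I\subseteq\mathcal V$. Call $\hat G$ a *summary* of $G$ on $\mathcal I$ if
$$|\hat G_v-G_v|\le\varepsilon\max\{G_v,b_0\}\qquad\text{for all }v\in\mathcal I.$$

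The first claim says that a summary fixed in advance is unlikely to come with many learned features.

**Claim C.1 (few contacts).** Fix $i$, $\mathcal I$, $\hat G$ and $s\ge0$ independently of the initialization. The following event has probability at most $2^{-s}$: $\mathcal E$ holds, and at some admissible $t$ the vector $\hat G$ is a summary of $G_i^{(t)}$ on $\mathcal I$ and $|S_i^{(t)}\cap\mathcal I|\ge s$.

*Proof.* For $v\in\mathcal I$, define
$$\zeta_v=(e^{-4\varepsilon}\hat G_v)^{-1/(q-2)}\ \text{ if }\hat G_v>0,\qquad \zeta_v=\infty\ \text{ otherwise}.$$
Put $\omega=16\varepsilon H=0.16/H$. Suppose the event occurs.

*No Gaussian exceeds its level.* If $g_{i,r,v}>0$, Lemma B.2 gives $\hat G_v\le(1+\varepsilon)^2b\le e^{4\varepsilon}b$. Hence $g_{i,r,v}\le\zeta_v$ for all $r$ and all $v\in\mathcal I$.

*Each learned feature has a Gaussian close to its level.* Let $v\in S_i^{(t)}\cap\mathcal I$, and let $r$ be a kernel with $a_{i,r,v}^{(t)}\ge\sigma_0\log^2Q$. Lemma B.2 gives
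$$\hat G_v\ge(1-\varepsilon)b-\varepsilon(1+\varepsilon)b\ge e^{-4\varepsilon}b.$$
So $g_{i,r,v}\ge e^{-8\varepsilon}\zeta_v$. Since $g_{i,r,v}\le H$, it follows that $\zeta_v\le2H$ and $g_{i,r,v}\ge\zeta_v-\omega$.

For $r\in[m]$ and $v\in\mathcal I$, define independent random variables
$$\chi_{r,v}=\begin{cases}0&\text{if }g_{i,r,v}>\zeta_v,\\2&\text{if }\zeta_v\le2H\text{ and }\zeta_v-\omega\le g_{i,r,v}\le\zeta_v,\\1&\text{otherwise.}\end{cases}$$
We have shown that the event implies $\prod\chi_{r,v}\ge2^s$.

Let $\Psi(x)=\Pr[g>x]$. The Gaussian hazard rate satisfies $-\Psi'(x)/\Psi(x)\le1+[x]_+$. For $\zeta\le2H$, this gives
$$\Psi(\zeta-\omega)\le e^{\omega(2H+1)}\Psi(\zeta)\le e^{0.48}\Psi(\zeta)\le2\Psi(\zeta).$$
Thus $\Pr[\chi_{r,v}=2]\le\Pr[\chi_{r,v}=0]$, and $\mathbb E\chi_{r,v}\le1$. Independence and Markov's inequality finish the proof. ∎

**Claim C.2 (short lists).** Fix at most $2Q^5$ triples $(i,\mathcal I,\mathcal N)$ independently of the initialization, where each $\mathcal N$ is a finite list of vectors. With probability at least $1-1/Q$, the event $\mathcal E$ holds and so does the following, for every triple and every admissible $t$. If $\mathcal N$ contains a summary of $G_i^{(t)}$ on $\mathcal I$, then
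$$|S_i^{(t)}\cap\mathcal I|\le\log_2|\mathcal N|+8\log_2Q.$$

*Proof.* Apply Claim C.1 to each member of each list, with $s=\log_2(|\mathcal N|Q^8)$. The total failure probability is at most $2Q^{-2}+2Q^5Q^{-8}\le1/Q$. ∎

It remains to construct short lists. For $\lambda\in(0,1/2]$ and an integer $K$, let $\mathcal N(\lambda,K)$ consist of the vectors $\mathbb E_\mu[fZ]$ with
$$f=\exp\Big(\lambda\sum_{j=1}^{K'}\pm Z_{v_j}\Big),\qquad0\le K'\le K,\quad v_j\in\mathcal V.$$
This list does not depend on the initialization, and it has at most $(2Q^2+1)^K$ members.

**Claim C.3 (compression).** Let $\beta$ be a function on samples with $0\le\beta\le nT$ and $\mathbb E_\mu\beta\le J$, where $J\ge1$. Let $G=\mathbb E_\mu[\beta Z]$ and $c>0$. If
$$K\ge\frac{2J\log(nT)}{\lambda^2c},$$
then some $\hat G\in\mathcal N(\lambda,K)$ satisfies $|\hat G_v-G_v|\le2\lambda(G_v+c)$ for all $v$.

*Proof.* For $f>0$, consider the potential
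$$\mathrm D(f)=\mathbb E_\mu[\beta\log(\beta/f)-\beta+f]\ge0.$$
Start from $f=1$, where $\mathrm D(f)\le J\log(nT)+1\le2J\log(nT)$.

Put $\hat G=\mathbb E_\mu[fZ]$. While some $v$ has $|G_v-\hat G_v|>\lambda(\hat G_v+c)$, multiply $f$ by $e^{\pm\lambda Z_v}$, using the sign of $G_v-\hat G_v$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $Z_v^2\le Z_v$. So the potential changes by at most
$$-\lambda|G_v-\hat G_v|+\lambda^2\hat G_v<-\lambda^2c.$$
The process therefore stops within $K$ steps. At that point, for every $v$,
$$|G_v-\hat G_v|\le\lambda(\hat G_v+c)\le\lambda(G_v+c)+\tfrac12|G_v-\hat G_v|.\qquad∎$$

### C.2 Proof of Theorem 4.1

Define
$$\beta_i^{(t)}(X,y)=\frac{C_p\eta}U\sum_{u<t}\frac{d\pi_u}{d\mu}(X,y)\,\big(y_i-\hat y_i^{(u)}(X)\big).$$
By Assumption 3.3,
$$|\beta_i^{(t)}|\le nT,\qquad \mathbb E_\mu|\beta_i^{(t)}|\le R_i^{(t)},\qquad G_i^{(t)}=\mathbb E_\mu[\beta_i^{(t)}Z].\tag{3}$$

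For each integer $1\le J\le Q^4+1$, put
$$\lambda_J=\frac{\varepsilon b_0}{8J},\qquad K_J=\Big\lceil\frac{2\log(nT)}{\lambda_J^2}\Big\rceil.$$
Let $\mathcal N_J$ be the list of differences of two members of $\mathcal N(\lambda_J,K_J)$. Since $(\varepsilon b_0)^{-2}\le C\log^qQ$,
$$\log_2|\mathcal N_J|\le CJ^2\log^{q+1}Q\cdot\log(nT).$$
Apply Claim C.2 to all triples $(i,\mathcal V,\mathcal N_J)$.

Let $\rho^{(t)}\le Q$, so that $t$ is admissible by Lemma B.3. Take $J=\lfloor R_i^{(t)}\rfloor+1$. Apply Claim C.3 with $c=J$ to the positive and negative parts of $\beta_i^{(t)}$. Each is approximated with error at most $4\lambda_JJ=\varepsilon b_0/2$ in every coordinate. So $\mathcal N_J$ contains a summary of $G_i^{(t)}$ on $\mathcal V$, and Claim C.2 gives part (a).

Part (b) follows from Lemma B.3 and Markov's inequality. For part (c), combine (1) with $\min\{1,x\}\le\sqrt x$:
$$\mathrm{Acc}^{(t)}\le\frac1k\sum_i\sqrt{s_i^{(t)}/L}\le\sqrt{\Lambda/L}\cdot\frac1k\sum_i\big(1+R_i^{(t)}\big)\le\big(1+4\rho^{(t)}\big)\sqrt{\Lambda/L}.\qquad∎$$

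## D Proof for SL with $\mathcal A_1$

### D.1 Proof of Theorem 4.2(a)

For each integer $1\le J\le Q^4+1$, let
$$\mathcal N_J'=\mathcal N\Big(\frac\varepsilon4,\ \Big\lceil\frac{32J\log(nT)}{\varepsilon^2b_0}\Big\rceil\Big).$$
Then $\log_2|\mathcal N'_J|\le CJ\log^{q+1}Q\cdot\log(nT)$. Apply Claim C.2 to all triples $(i,\mathcal V_i,\mathcal N_J')$, and let $\rho^{(t)}\le Q$.

If $v\notin\mathcal V_i$, then $y_i=0$ on every training sample that contains $v$. Hence $G_{i,v}^{(t)}\le0$, and $v\notin S_i^{(t)}$ by Lemma B.2.

If $v\in\mathcal V_i$, then $y_i=1$ on every such sample. So (3) gives $G_{i,v}^{(t)}=\mathbb E_\mu\big[[\beta_i^{(t)}]_+Z_v\big]$. Apply Claim C.3 to $[\beta_i^{(t)}]_+$ with $c=b_0$ and $J=\lfloor R_i^{(t)}\rfloor+1$. The error on $\mathcal V_i$ is at most $\frac\varepsilon2(G_{i,v}^{(t)}+b_0)$, so $\mathcal N'_J$ contains a summary on $\mathcal V_i$.

Thus $s_i^{(t)}\le\Lambda(1+R_i^{(t)})$. Lemma B.3 and (1) complete the proof. ∎

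### D.2 Proof of Theorem 4.2(b)

We first record two facts that also serve in Appendix F. Suppose that $\mathcal E$ holds and all samples have margin $\gamma\ge1/L$. Then $\rho^{(t)}\le1/\gamma\le Q$. Write $\mathrm{err}_u=\mathbb E_{\pi_u}[1-\hat y_y^{(u)}]$. Since $R^{(t)}=\frac{2k}{T_0}\sum_{u<t}\mathrm{err}_u$, Lemma B.3 gives
$$\frac1t\sum_{u<t}\mathrm{err}_u\le\frac2{\gamma\tau}.\tag{4}$$
In particular, at least half of the iterations $u<t$ have $\mathrm{err}_u\le4/(\gamma\tau)$.

Next, for $j\ne i$ we have $1-\hat y_i\ge1/(1+e^{F_i-F_j})$. Since $\sigma_0^2\le1/2$,
$$F_i-F_j\le\sigma_0^2\ \Rightarrow\ 1-\hat y_i\ge\tfrac13,\qquad\quad F_i-F_j\le1\ \Rightarrow\ 1-\hat y_i\ge\tfrac14.\tag{5}$$

Under $\mathcal A_1^\gamma$, an image of class $i$ retains a uniformly random set of $\gamma L$ views. Suppose $\gamma\le1/4$ and $s=|S_i^{(u)}\cap\mathcal V_i|\le L/4$. The probability that no learned view is retained is
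$$\prod_{j=0}^{s-1}\Big(1-\frac{\gamma L}{L-j}\Big)\ge\Big(1-\frac{4\gamma}3\Big)^s\ge e^{-2\gamma s}.$$
On such an image, $F_i<\sigma_0^2$ by Claim A.2. By (5), $\mathrm{err}_u\ge e^{-2\gamma s}/(3k)$. Comparing with $4/(\gamma\tau)$ proves the first assertion.

If $\gamma=1/L$, the augmented images are single-view images. Then (5) gives $1-\mathrm{Acc}^{(u)}\le3\,\mathrm{err}_u$, and (4) proves the second assertion. ∎

**Remark D.1 (the factor $\log n$ is needed).** On the symmetric data, let the policy erase the $\lfloor L/2\rfloor$ views $v$ with the largest values of $\max_ra_{y,r,v}$. The margin is at least $1/2$. Assumption 3.3 holds with $n=2^L$, by letting $\mu$ erase a uniformly random subset. Whenever some class has learned at most $L/2$ of its views, all of them are erased, and $\mathrm{err}_u\ge1/(3k)$. For $L\ge2$, (4) shows that this happens in at most a fraction $12k/\tau$ of the iterations. So $\Omega(\log n)$ features can be learned at constant margin.

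## E Proof for SL with $\mathcal A_2$

Let $\mathcal N$ consist of the constant vectors with value $j/Q$, for integers $0\le j\le2Q$. Apply Claim C.2 to the triples $(i,\mathcal V_i,\mathcal N)$, and let $\rho^{(t)}\le Q$.

For view-uniform samples, $G_i^{(t)}$ is constant on $\mathcal V_i$. If class $i$ has learned any of its views, this constant lies in $(0,2]$ by Lemma B.2. Since $1/Q\le\varepsilon b_0$, the list $\mathcal N$ then contains a summary on $\mathcal V_i$. Claim C.2 gives $|S_i^{(t)}\cap\mathcal V_i|\le C\log Q$, and (1) gives the bound on accuracy. This proves Theorem 4.3. ∎

## F Proof for SL with $\mathcal A_3$

Assume $\mathcal E$. Since $\gamma L=L_+-L_-$ is a positive integer, (4) applies. Fix an iteration $u$ and omit it from the notation.

For neighbors $i,j$, let $\mathbb P_{ij}$ be the law of an augmented image with label $i$ and donor class $j$. Such an image contains a uniform $L_+$-subset of $\mathcal V_i$ and an independent uniform $L_-$-subset of $\mathcal V_j$. Each ordered pair of neighbors is drawn with probability $1/(k\Delta)\ge1/k^2$.

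### F.1 Key Claims

**Claim F.1 (few features force errors).** If $i,j$ are neighbors and $s_i+s_j\le L/8$, then
$$\mathrm{err}\ge\frac1{6k^2}\exp\big(-7\gamma^2(s_i+s_j)\big).$$

*Proof.* Let $S=(S_i\cup S_j)\cap(\mathcal V_i\cup\mathcal V_j)$. Consider the pattern that records which features of $S$ are present, and reveal it one feature at a time. Suppose $l$ features of the current class have been revealed and $l'$ of them are present. Under $\mathbb P_{ij}$ and $\mathbb P_{ji}$, the next one is present with the two probabilities
$$\frac{L_+-l'}{L-l}\quad\text{and}\quad\frac{L_--l'}{L-l},$$
in some order. Since $l'\le l\le L/8$ and $\gamma\le1/4$, both lie in $[1/4,3/4]$, and they differ by at most $8\gamma/7$.

The KL divergence between these Bernoulli laws is at most their $\chi^2$ divergence, which is at most $\frac{16}3(8\gamma/7)^2\le7\gamma^2$. By the chain rule, the two laws of the pattern have KL divergence at most $7\gamma^2|S|$.

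Let $A$ be the event that the sum of $\Phi_{i,v}-\Phi_{j,v}$ over the present features of $S$ is nonpositive. It depends only on the pattern. The inequality of Bretagnolle & Huber (1979) states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Hence
$$\mathbb P_{ij}(A)+\mathbb P_{ji}(A^c)\ge\tfrac12e^{-7\gamma^2|S|}.$$
By Claim A.2, $F_i-F_j\le\sigma_0^2$ on $A$, and $F_j-F_i\le\sigma_0^2$ on $A^c$. Now apply (5). ∎

Call an ordered pair of neighbors $(i,j)$ *good* if $\mathbb P_{ij}[F_i-F_j<1]<1/1600$.

**Claim F.2 (small error forces even weights).** If $(i,j)$ and $(j,i)$ are both good, then all but a fraction $C\gamma^2L$ of the views $v\in\mathcal V_i$ satisfy $\Phi_{i,v}-\Phi_{j,v}\ge1/L$.

*Proof.* Put $D_v=\Phi_{i,v}-\Phi_{j,v}$ for $v\in\mathcal V_i$, and $D'_v=\Phi_{j,v}-\Phi_{i,v}$ for $v\in\mathcal V_j$. Let $\bar D$ and $\bar D'$ be their averages, and let $\varsigma^2=\frac1L\sum_{v\in\mathcal V_i}(D_v-\bar D)^2$.

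Under $\mathbb P_{ij}$, write
$$F_i-F_j=M+Y,\qquad M=L_+\bar D-L_-\bar D',\qquad Y=Y_1-Y_2.$$
Here $Y_1$ is the sum of $D_v-\bar D$ over the present views of $i$, and $Y_2$ is the sum of $D'_v-\bar D'$ over the present views of $j$. They are independent and centered.

*Moments.* The variance formula for sampling without replacement gives
$$\mathbb EY_1^2=\frac{L_+L_-}{L-1}\varsigma^2\ge\frac{L\varsigma^2}5.$$
Hoeffding (1963, Theorem 4) shows that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Since $\frac1L\sum_v(D_v-\bar D)^4\le L\varsigma^4$, this gives
$$\mathbb EY_1^4\le3L^2\varsigma^4+L^2\varsigma^4\le100(\mathbb EY_1^2)^2.$$
In the same way, $\mathbb EY_2^4\le100(\mathbb EY_2^2)^2$. With $\Sigma^2=\mathbb EY^2$, independence gives $\mathbb EY^4\le100\Sigma^4$.

*Anti-concentration.* Hölder's inequality gives $\mathbb E|Y|\ge\Sigma/10$, so $\mathbb E[-Y]_+\ge\Sigma/20$. The Paley–Zygmund inequality, applied to $[-Y]_+$, gives
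$$\Pr[Y\le-\Sigma/40]\ge1/1600.$$
This also holds when $\Sigma=0$. Since $(i,j)$ is good, we conclude that $M\ge1+\Sigma/40$. The same argument for $(j,i)$ gives $M':=L_+\bar D'-L_-\bar D\ge1$.

*Evenness.* We have
$$\gamma L^2\bar D=(L_+^2-L_-^2)\bar D=L_+M+L_-M'\ge LM/2.$$
Therefore $\bar D\ge1/(2\gamma L)\ge2/L$ and $\Sigma\le80\gamma L\bar D$. It follows that
$$\varsigma^2\le5\Sigma^2/L\le32000\,\gamma^2L\bar D^2.$$
By Chebyshev's inequality, the fraction of views with $D_v<\bar D/2$ is at most $4\varsigma^2/\bar D^2\le C\gamma^2L$. ∎

### F.2 Proof of Theorem 4.4

**Part (a).** By (4), at least half of the iterations have $\mathrm{err}\le4/(\gamma\tau)$. At any such iteration, Claim F.1 shows that all neighbors $i,j$ satisfy
$$s_i+s_j\ge\min\Big\{\frac L8,\ \frac1{7\gamma^2}\log\frac{\gamma\tau}{24k^2}\Big\}.$$
So the classes that satisfy the asserted bound cover every edge. There are $k\Delta/2$ edges and each class covers $\Delta$ of them. Hence there are at least $k/2$ such classes.

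**Part (b).** By (5), each ordered pair that is not good contributes at least $1/(6400k\Delta)$ to $\mathrm{err}$. So at most $12800\,k\Delta\cdot\mathrm{err}$ classes belong to such a pair.

Let $i$ be any other class. Apply Claim F.2 to each of its $\Delta$ neighbors. All but a fraction $C\Delta\gamma^2L$ of the views $v\in\mathcal V_i$ then satisfy
$$\Phi_{i,v}\ge\Phi_{j,v}+1/L\qquad\text{for every neighbor }j.$$
In particular, $\Phi_{i,v}\ge1/L$ for these views.

Now let $j\ne i$ be a class that is not a neighbor of $i$. No training image with label $j$ contains $v$, so $G_{j,v}\le0$. Lemma B.2 and Claim A.2 give $\Phi_{j,v}<\sigma_0^2\le1/(2L)$.

The single-view image of such a $v$ is therefore classified as $i$ with lead at least $1/(2L)$. This proves
$$\mathrm{Acc}^{(u)}\ge1-C\Delta(\gamma^2L+\mathrm{err}_u).$$
Averaging over $u<t$ and applying (4) completes the proof. ∎
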